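# Inexact projected gradient method for vector optimization without K-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods for smooth convex vector optimization are meant to spare the user the search for a weighted sum of the objectives that is bounded from below. In this work, we ask whether the inexact projected gradient method finds such a sum, and minimizes it, whenever one exists. No completeness or solvability hypothesis is made, the directions need not be scalarization compatible, and the ordering cone need not be pointed. We characterize the cones for which the answer is affirmative on all convex problems. It is affirmative for two objectives and for second-order cones. It is negative for three or more objectives, and for every pointed cone with a proper face of dimension at least two. For these cones, given the Armijo constant, there is an analytic problem in two variables on which no descent method obeying the vector Armijo rule reduces the optimality gap by more than a prescribed amount. The projected gradient method can fail only if its objective values are unbounded from below. It cannot fail if the cone and the data are semialgebraic, or if the cone is polyhedral and the data are definable in an o-minimal structure. For polyhedral cones and semialgebraic data, a finite gap decreases at a polynomial rate. An example with logarithms and the semidefinite cone shows that definability alone is not enough. The results concern values and weights; the iterates may diverge.

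**Keywords:** Vector optimization; Projected gradient method; Weighting method; K-completeness; O-minimal structures

## 1 Introduction

Consider a closed convex cone $K\subsetneq\mathbb R^m$ with nonempty interior, not necessarily pointed. Write $u\preceq v$ when $v-u\in K$, and $u\prec v$ when $v-u\in\operatorname{int}(K)$. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F$ be an $\mathbb R^m$-valued function, continuously differentiable on an open set containing $C$. We deal with the problem

$$\min\ F(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

whose *weakly efficient* solutions are the points $x^*\in C$ for which $F(x)\prec F(x^*)$ holds at no $x\in C$. The choice $K=\mathbb R^m_+$ gives multiobjective optimization. Throughout the paper $F$ is *$K$-convex* on $C$, that is, $\langle w,F(\cdot)\rangle$ is convex on $C$ for every $w$ in the dual cone $K^*$.

The *weighting method* picks a nonzero $w\in K^*$ and solves

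$$\min\ \langle w,F(x)\rangle\quad\text{s.t.}\quad x\in C. \tag{2}$$

Let us call $w$ *admissible* if (2) is bounded from below. Admissible weights are not known in advance, and they may be very scarce [12]. This is one of the main reasons given for descent methods, such as steepest descent [7, 13] and projected gradient [9, 11]. Fukuda and Graña Drummond [10] allowed relative errors in the projected gradient directions. They also showed that each exact direction is a projected gradient direction for (2), with a weight that the method selects by itself. This raises a basic question: *if an admissible weight exists, does the method find one and minimize the corresponding sum?*

The available theory does not answer it. The full convergence theorems of [9, 10, 13] rest on *$K$-completeness*: every $K$-decreasing sequence in $F(C)$ has a lower bound in $F(C)$. Inexact directions are also required to be scalarization compatible, and later extensions such as [1] keep hypotheses of both kinds. The convex rates of [8, 20, 21] assume that the iterates converge, or that every point of the initial level set is dominated by a solution within a fixed distance. Existence of solutions implies none of this, as $F(y,z)=(y^2,z)$ shows. In the scalar convex case, by contrast, the values of the exact method tend to the infimum with no such hypothesis [15, 22].

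In this work we answer the question. We say that a run of the method *succeeds* if all weighted sums tend to $-\infty$ along it, or if some accumulation point of its weights is admissible and the iterates form a minimizing sequence for that weight. Runs whose values are bounded from below always succeed (Corollary 4.4). This is the easy case. In general the answer depends on the cone and on the data.

- All runs on all convex problems succeed if, and only if, $K$ admits no *zigzag*, a configuration defined in terms of the cone alone (Theorem 5.2). Two objectives and second-order cones have this property. Three or more objectives, and semidefinite cones of order at least three, do not (Corollary 5.5).
- When a zigzag exists, the failure is not due to the choice of directions. It affects every monotone method that obeys the Armijo rule of [10] or any prescribed bound on the growth of the iterates (Theorem 5.1).
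- All runs succeed if $K$, $C$ and $F$ are semialgebraic (Theorem 6.1), or if $K$ is polyhedral and $C$ and $F$ are definable in an o-minimal structure (Theorem 6.3). For polyhedral $K$, semialgebraic data and at least one admissible weight, the rate is polynomial (Theorem 6.4). Definable data and a semialgebraic cone do not suffice (Example 6.5).

Several ideas come from earlier work. The weights are those of [10, Section 4], and Lemma 2.1 adapts the basis argument of [10, Theorem 5.6]. Following a definable curve of nearly critical points goes back to Kurdyka [16]; see also [3]. Measuring criticality at infinity by the product of the slope and the norm is classical [17], and was used for the existence of Pareto solutions in [14]. Other pathologies of smooth convex optimization, for coercive scalar problems, appear in [4].

The paper is organized as follows. Section 2 fixes the notation and collects auxiliary facts. Section 3 recalls the method and extracts a subsequence with summable errors. Section 4 relates the weights of the method to problem (2). Section 5 characterizes the cones for which the method always succeeds, and Section 6 treats definable problems. Section 7 contains some closing comments.

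## 2 Preliminaries

Fix $e\in\operatorname{int}(K)$. From now on, weights are taken in

$$W\doteq\{w\in K^*:\langle w,e\rangle=1\}.$$

This set is compact and convex, and it meets every ray of $K^*$. In particular, $u\in K$ if and only if $\langle w,u\rangle\ge0$ for all $w\in W$. We write

$$f_w\doteq\langle w,F(\cdot)\rangle,\qquad p(w)\doteq\inf_C f_w,\qquad \psi(u)\doteq\max_{w\in W}\langle w,u\rangle,\qquad \gamma\doteq\max_{w\in W}\|w\|.$$

The *optimality gap* at $x\in C$ is

$$g(x)\doteq\min_{w\in W}\{f_w(x)-p(w)\}=\sup\{t: F(z)+te\preceq F(x)\text{ for some }z\in C\}. \tag{3}$$

The minimum is attained by lower semicontinuity, and the equality is the minimax theorem [19]. Thus $g$ is finite exactly when an admissible weight exists, and it vanishes exactly at the weakly efficient points. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, it is the merit function used in [20, 21].

We also need a version of the gap that discounts distant competitors. For $x\in C$, $w\in W$ and $r>0$, let

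$$\varepsilon(x,w,r)\doteq\sup_{z\in C}\frac{f_w(x)-f_w(z)}{1+\|z\|/r}. \tag{4}$$

This number is nonnegative, and it is finite because $f_w$ has an affine minorant on $C$.

**Lemma 2.1.** *Let $\{u^j\}\subset K$ and $\Phi\doteq\{w\in W:\sum_j\langle w,u^j\rangle<\infty\}$. Then $\Phi$ is compact and the series converges uniformly on $\Phi$. If $\Phi$ meets the relative interior of $K^*$, then $\Phi=W$.*

*Proof.* Choose in $\Phi$ a basis of its linear span. Expanding in this basis, we see that the series converges absolutely, and uniformly, on bounded subsets of the span. Hence $\Phi=W\cap\operatorname{span}(\Phi)$, which is compact. If $\bar w\in\Phi$ is relatively interior to $K^*$ and $w\in W$, then $\bar w-tw\in K^*$ for some $t>0$. So $t\langle w,u^j\rangle\le\langle\bar w,u^j\rangle$ for all $j$, and $w\in\Phi$. □

In Section 6 we use o-minimal structures on the real field [5, 6]. The semialgebraic sets form one. A larger one contains the graphs of the exponential and the logarithm [6]. We need the following standard facts [2, 5, 6].

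- **(D1)** Sets and functions obtained from definable ones by first-order formulas, in particular by infima and suprema, are definable.
- **(D2)** A definable function of $r\in\mathbb R$ is monotone for large $r$, so it has a limit in $[-\infty,\infty]$ as $r\to\infty$.
- **(D3)** Every definable family of nonempty sets has a definable selection.
- **(D4)** The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of one variable has Puiseux expansions at $+\infty$ and at $0^+$. In particular, if it is positive, then for some $N$ its value at $\eta$ lies between $\eta^N$ and $\eta^{-N}$ for all small $\eta>0$.

## 3 The inexact method and its weights

As in [10], let $G\subset K^*\setminus\{0\}$ be a compact set whose convex hull generates $K^*$. Take $0<\kappa_1\le\kappa_2$ with $\kappa_1\le\langle w',e\rangle\le\kappa_2$ for all $w'\in\operatorname{conv}(G)$. For $\beta>0$ and $x\in C$, define

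$$h_x(v)\doteq\beta\max_{w'\in G}\langle w',JF(x)v\rangle+\frac{\|v\|^2}{2},\qquad \theta(x)\doteq\min_{v\in C-x}h_x(v)\le0,$$

where $JF$ is the Jacobian of $F$.

**Algorithm 3.1** ([10, Algorithm 3.3]). Take $x^0\in C$, $\beta>0$, $\tau>1$, $\delta\in(0,1)$ and $\sigma\in[0,1)$. For $k=0,1,\dots$:

1. Find $v^k\in C-x^k$ with $h_{x^k}(v^k)\le(1-\sigma)\theta(x^k)$. Stop if $h_{x^k}(v^k)=0$.
2. Let $t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ with $F(x^k+tv^k)\preceq F(x^k)+\delta tJF(x^k)v^k$.
3. Put $x^{k+1}=x^k+t_kv^k$.

The dual function of the subproblem is

$$D_x(w')\doteq\min_{v\in C-x}\Big\{\beta\langle w',JF(x)v\rangle+\frac{\|v\|^2}{2}\Big\},$$

and its maximum over $\operatorname{conv}(G)$ equals $\theta(x)$, by the minimax theorem (see [10, Proposition 4.1]).

**Definition 3.2.** *An* implicit weight *at $x\in C$ is a vector $w=w'/\langle w',e\rangle$, where $w'\in\operatorname{conv}(G)$ and $(1-\sigma)D_x(w')\ge\theta(x)$.*

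Every dual solution gives an implicit weight. So does every $w'$ that passes the practical test [10, (17)], since that test reads $h_x(v)\le(1-\sigma)D_x(w')$ for a feasible $v$. We do not require the direction $v^k$ to be generated by a weight.

If the algorithm stops at $x$, then $\theta(x)=D_x(w')=0$, so $x$ solves (2) for each of its implicit weights. We therefore consider only infinite sequences. A *run* is such a sequence $\{x^k\}$, together with an arbitrary choice of implicit weights $w^k$ at $x^k$. We put $s_k\doteq\sqrt{-\theta(x^k)}>0$.

For $\eta>0$, let $\ell(\eta)$ be the largest $\ell\in(0,1]$ such that $\|JF(x')-JF(x)\|\le\eta$ whenever $x,x'\in C$, $\|x\|\le1/\eta$ and $\|x'-x\|\le\ell$. It exists because $JF$ is uniformly continuous on compact subsets of the convex set $C$.

**Lemma 3.3.** *For every run there are constants $c\in(0,1]$ and $M>0$, and numbers $d_k>0$, such that for all $k$:*

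*(i) $f_w(x^k)-f_w(x^{k+1})\ge d_k\ge c\|x^{k+1}-x^k\|\max\{s_k,\|x^{k+1}-x^k\|\}$ for every $w\in W$;*

*(ii) if $0<\eta\le cs_k$ and $\|x^k\|\le1/\eta$, then $d_k\ge\eta\min\{\eta,\ell(\eta)\}$;*

*(iii) $\varepsilon(x^k,w^k,r)\le Ms_k(s_k+r)$ for every positive $r\ge\|x^k\|$.*

*Proof.* Let $c_0\doteq(1-\sigma)/(2\beta\kappa_2)$. Step 1 gives

$$\langle w,JF(x^k)v^k\rangle\le-c_0(s_k^2+\|v^k\|^2)\le-2c_0s_k\|v^k\|\quad\text{for all }w\in W. \tag{5}$$

Define

$$d_k\doteq\delta c_0t_k(s_k^2+\|v^k\|^2),\qquad c\doteq\min\{1,\ \delta c_0/\tau,\ 2(1-\delta)c_0/\gamma\}.$$

Item (i) follows from (5), the Armijo rule and $t_k\le1$.

For (ii), take $t\in(0,1]$ with $t\|v^k\|\le\ell(\eta)$. By the mean value theorem and (5), for all $w\in W$,

$$f_w(x^k+tv^k)-f_w(x^k)-t\langle w,JF(x^k)v^k\rangle\le t\gamma\eta\|v^k\|\le-(1-\delta)t\langle w,JF(x^k)v^k\rangle .$$

So $t$ passes the Armijo test. Hence either $t_k=1$, and then $d_k\ge cs_k^2\ge\eta^2$, or $\tau t_k\|v^k\|>\ell(\eta)$, and then $d_k\ge cs_k\ell(\eta)\ge\eta\ell(\eta)$.

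For (iii), let $w'$ correspond to $w^k$ as in Definition 3.2, and let $z\in C$. Put $\lambda\doteq s_k/(s_k+\|z-x^k\|)$. The vector $v=\lambda(z-x^k)$ belongs to $C-x^k$, and $\|v\|\le s_k$. By convexity and the definition of $D_{x^k}$,

$$\beta\lambda\langle w',F(x^k)-F(z)\rangle\le-\beta\langle w',JF(x^k)v\rangle\le\frac{s_k^2}{1-\sigma}+\frac{s_k^2}{2}.$$

With $M\doteq2/((1-\sigma)\beta\kappa_1)$, we get $f_{w^k}(x^k)-f_{w^k}(z)\le Ms_k(s_k+\|z-x^k\|)$. Finally, $s_k+\|z-x^k\|\le(s_k+r)(1+\|z\|/r)$. □

The next result selects one iterate at each dyadic scale, so that the errors (4) are summable.

**Proposition 3.4.** *Assume that $\{f_w(x^k)\}$ is bounded from below for some $w\in W$. Then there are strictly increasing indices $k_j$, defined for all large $j$, such that $\hat x^j\doteq x^{k_j}$ and $\omega^j\doteq w^{k_j}$ satisfy*

$$\|\hat x^j\|\le2^j\qquad\text{and}\qquad\sum_j\varepsilon_j<\infty,\quad\text{where }\varepsilon_j\doteq\varepsilon(\hat x^j,\omega^j,2^j).$$

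*Proof.* By Lemma 3.3(i), $\sum_kd_k<\infty$ and $\|x^{k+1}-x^k\|\to0$. By Lemma 3.3(iii), it suffices to obtain $\|x^{k_j}\|\le2^j$ and $\sum_j2^js_{k_j}<\infty$.

If $\{x^k\}$ is bounded, Lemma 3.3(ii) and $d_k\to0$ imply $s_k\to0$. We then take $k_j$ with $s_{k_j}\le4^{-j}$.

Otherwise, let $n_j$ be the first index $k$ with $\|x^k\|>2^j$. For large $j$ we have $\|x^{n_{j-1}}\|\le2^{j-1}+1$. So $n_{j-1}<n_j$, and the steps with $n_{j-1}\le k<n_j$ have total length at least $2^{j-2}$. Let $k_j$ minimize $s_k$ over this range. Then $\|x^{k_j}\|\le2^j$, and Lemma 3.3(i) gives

$$c\,2^{j-2}s_{k_j}\le\sum_{n_{j-1}\le k<n_j}d_k .$$

Summing over $j$ completes the proof. □

## 4 Relation between the implicit weights and the weighting method

We first state precisely what is expected of the method.

**Definition 4.1.** *A run* succeeds *if one of the following holds:*

*(a) $f_w(x^k)\to-\infty$ for every $w\in W$;*

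*(b) some accumulation point $\bar w$ of $\{w^k\}$ is admissible, and $f_{\bar w}(x^k)\to p(\bar w)$.*

In case (a), the run shows that no weight is admissible. So, when an admissible weight exists, success means (b), and then $g(x^k)\to0$ by (3).

The obstruction to success is the following configuration.

**Definition 4.2.** *A* zigzag *of $K$ is a sequence $\{(u^j,\omega^j)\}\subset K\times W$ such that*

*(Z1) $\sum_j\langle\omega^j,u^j\rangle<\infty$;*

*(Z2) $\sum_j\langle\bar w,u^j\rangle<\infty$ for some $\bar w\in W$;*

*(Z3) $\inf_l\ \liminf_{j\to\infty}\ \langle\omega^j,u^l+\dots+u^{j-1}\rangle>0$.*

One may think of $u^j$ as the decrease of $F$ during stage $j$. The weight $\omega^j$ sees almost none of the current decrease, but it sees a definite amount of the earlier ones. Whether a zigzag exists does not depend on $e$, since changing $e$ rescales the weights by factors bounded away from $0$ and $\infty$.

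For example, let $K=\mathbb R^3_+$ and $e=(1,1,1)$. Let $u^j$ alternate between the first two canonical vectors, and let $\omega^j$ be the other one of the two. This is a zigzag, with $\bar w=(0,0,1)$.

**Proposition 4.3.** *If a run does not succeed, then Proposition 3.4 applies to it, and the vectors $u^j\doteq F(\hat x^j)-F(\hat x^{j+1})$ form a zigzag with the weights $\omega^j$.*

*Proof.* The sequences $\{f_w(x^k)\}$ are decreasing, so $u^j\in K$. Since (a) fails, one of them is bounded from below. Thus Proposition 3.4 applies and (Z2) holds. Taking $z=\hat x^{j+1}$ in (4) gives $\langle\omega^j,u^j\rangle\le3\varepsilon_j$, which proves (Z1).

Suppose that (Z3) fails. We show that (b) holds. Let $\Phi$ be as in Lemma 2.1. It contains all admissible weights, and $q(w)\doteq\lim_kf_w(x^k)$ is finite and continuous on it. Let $\Omega$ be the compact set of accumulation points of $\{\omega^j\}$.

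Fix $\eta>0$. There are an index $l$ and infinitely many $j$ with $f_{\omega^j}(\hat x^l)-f_{\omega^j}(\hat x^j)\le\eta$. For these $j$ and all $z\in C$,

$$f_{\omega^j}(\hat x^l)\le f_{\omega^j}(z)+\varepsilon_j(1+2^{-j}\|z\|)+\eta .$$

Passing to a subsequence, we find $w\in\Omega$ with $f_w(\hat x^l)\le p(w)+\eta$. So $w$ is admissible, $w\in\Phi$ and $q(w)-p(w)\le\eta$.

Therefore the nonnegative function $q-p$ has infimum zero on the compact set $\Omega\cap\Phi$. It is lower semicontinuous there, so it vanishes at some point. This is (b), a contradiction. □

**Corollary 4.4.** *A run succeeds whenever $\{F(x^k)\}$ has a lower bound with respect to $\preceq$, or some admissible weight lies in the relative interior of $K^*$.*

*Proof.* Otherwise, consider the zigzag of Proposition 4.3. Under either hypothesis $\Phi=W$. By Lemma 2.1, $\sum_{j\ge l}\langle w,u^j\rangle\to0$ uniformly on $W$ as $l\to\infty$, which contradicts (Z3). □

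## 5 Convergence analysis for arbitrary convex problems

We now show that every zigzag produces a problem on which monotone methods make almost no progress, wherever they start.

**Theorem 5.1.** *Assume that $K$ has a zigzag. Let $\delta,\eta\in(0,1)$, let $B:\mathbb R_+\to\mathbb R_+$ be nondecreasing, and let $C=[1,2]\times[0,\infty)$. There is a function $F$, analytic near $C$ and $K$-convex on $C$, with the following properties.*

*(i) An admissible weight exists, and $|g(y,z)-(y-1)|\le\eta$ for all $(y,z)\in C$.*

*(ii) Let $\{x^k\}\subset C$ satisfy $F(x^{k+1})\preceq F(x^k)$ for all $k$. Assume that each step satisfies at least one of the conditions*

$$F(x^{k+1})\preceq F(x^k)+\delta JF(x^k)(x^{k+1}-x^k),\qquad\|x^{k+1}\|\le B(\|x^k\|). \tag{6}$$

*Then $g(x^k)\ge g(x^0)-\eta$ for all $k$.*

*Proof.* Put $\eta'\doteq\eta/10$.

*Step 1: normalizing the zigzag.* Multiply the vectors $u^j$ by a constant, so that the infimum in (Z3) exceeds $2$. By (Z1) and Lemma 2.1, there is $l$ such that $\sum_{j\ge l}\langle\omega^j,u^j\rangle\le\eta'$, and such that $\sum_{j\ge l}\langle w,u^j\rangle\le\eta'$ for every $w\in W$ for which this series converges. Take $l'>l$ such that $\langle\omega^j,u^l+\dots+u^{j-1}\rangle\ge2$ for all $j\ge l'$. By (Z3), we may also require $\psi(u^{l'})>0$.

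Rename $u^l+\dots+u^{l'-1}$ as $u^0$, and relabel the indices $l',l'+1,\dots$ as $1,2,\dots$. Then

$$A_j\doteq\langle\omega^j,u^0+\dots+u^{j-1}\rangle\ge2\quad(j\ge1),\qquad\sum_{j\ge1}\langle\omega^j,u^j\rangle\le\eta'. \tag{7}$$

For each $w\in W$, the sum $Q(w)\doteq\sum_{j\ge0}\langle w,u^j\rangle$ is either infinite or at most $\eta'$. The second case occurs, by (Z2). Fix $\tilde w\in W$ with $\langle\tilde w,u^1\rangle>0$. Put $U_j\doteq\gamma\|u^j\|$ and $S_j\doteq U_0+\dots+U_j$.

*Step 2: the function.* Let $r_0=0$ and $b_1=1$. Given $b_1,\dots,b_j$, choose $r_j\ge r_{j-1}+1$ with

$$\sum_{i=1}^jU_i\exp(-r_j/b_i)\le\eta'2^{-j-1}.$$

Then define

$$m_j\doteq\langle\tilde w,u^1\rangle\exp(-r_j),\qquad R_j\doteq\max\Big\{B(2+2r_j),\ 4r_j+\frac{8+6S_j}{\delta m_j}\Big\},\qquad \nu_j\doteq\min\Big\{\frac{\delta m_j}{2},\frac{\eta'2^{-j}}{R_j}\Big\},$$

and choose $b_{j+1}\ge2b_j$ with $U_{j+1}/b_{j+1}\le2^{-j}\min\{\nu_1,\dots,\nu_j\}$. In this way $\sum_{i>j}U_i/b_i\le\nu_j$ for all $j\ge1$. Set

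$$a(\zeta)\doteq u^0+\sum_{i\ge1}\big(1-\exp(-\zeta/b_i)\big)u^i,\qquad F(y,z)\doteq y\big(e-a(z/y)\big).$$

The function $a$ is entire, so $F$ is analytic for $y>0$. Each function $y(\exp(-z/(yb_i))-1)$ is convex, being the perspective of a convex function. Since $u^i\in K$, the function $F$ is $K$-convex.

If $Q(w)=\infty$, then $f_w(1,z)\to-\infty$ as $z\to\infty$. Otherwise $y-2\eta'\le f_w(y,z)\le y$ on $C$. Hence an admissible weight exists and

$$|g(y,z)-(y-1)|\le2\eta', \tag{8}$$

which proves (i). The choice of the constants also gives, for $j\ge1$,

$$\begin{aligned}\langle\omega^j,a(\zeta)\rangle&\ge A_j-\eta'2^{-j}&&\text{if }\zeta\ge r_{j-1},\\ \langle\omega^j,a(\zeta)\rangle&\le A_j+\langle\omega^j,u^j\rangle+\eta'2^{-j}&&\text{if }0\le\zeta\le R_j.\end{aligned} \tag{9}$$

*Step 3: no step jumps over $[r_j,R_j]$.* Consider a step from $(y,z)$ to $(y',z')$ that satisfies one of the conditions (6), with $\zeta\doteq z/y\le r_j$. We claim that $z'\le R_j$, so that $z'/y'\le R_j$. This is clear under the second condition, and also if $z'\le2r_j$. So assume the first condition and $z'>2r_j$.

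The function $\alpha\doteq\langle\tilde w,a(\cdot)\rangle$ is concave, nondecreasing and nonnegative on $\mathbb R_+$, with $\alpha(t)\le S_j+\nu_jt$. Hence

$$f_{\tilde w}(y,z)\le2,\qquad f_{\tilde w}(y',z')\ge-2S_j-\nu_jz'.$$

Moreover $0\le\zeta\alpha'(\zeta)\le\alpha(\zeta)\le S_j+1$, so at $(y,z)$ we have

$$|\partial_yf_{\tilde w}|=|1-\alpha(\zeta)+\zeta\alpha'(\zeta)|\le2+S_j,\qquad\partial_zf_{\tilde w}=-\alpha'(\zeta)\le-m_j .$$

Applying $\tilde w$ to the first condition in (6), we obtain

$$-2S_j-\nu_jz'\le4+S_j-\delta m_j(z'-2r_j).$$

Since $\nu_j\le\delta m_j/2$, this yields $z'\le R_j$.

*Step 4: the coordinate $y$ hardly decreases.* Write $x^k=(y_k,z_k)$ and $\zeta_k=z_k/y_k$. Let $j_0$ satisfy $r_{j_0-1}\le\zeta_0<r_{j_0}$, and put $n_{j_0-1}=0$. For $j\ge j_0$, let $n_j$ be the first $k$ with $\zeta_k\ge r_j$, or $\infty$ if there is none. Every index $k$ lies in some range $n_{j-1}\le k\le n_j$.

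In that range $\zeta_k\le R_j$, by Step 3, while $\zeta_{n_{j-1}}\ge r_{j-1}$. We insert (9) into the inequality $f_{\omega^j}(x^k)\le f_{\omega^j}(x^{n_{j-1}})$ and use $y\le2$. This gives

$$(A_j-1)(y_{n_{j-1}}-y_k)\le2\langle\omega^j,u^j\rangle+4\eta'2^{-j}.$$

By (7), summing over the successive ranges gives $y_k\ge y_0-6\eta'$ for all $k$. Together with (8), this proves (ii). □

For the zigzag of $\mathbb R^3_+$ described after Definition 4.2, the third objective is simply $y$. All points with $y=1$ are then weakly efficient, and the weighting method finds them with the weight $(0,0,1)$. In this case $JF$ is also Lipschitz on $C$: since $\{u^j\}$ is bounded and $b_{j+1}\ge2b_j$, the function $(1+\zeta^2)\|a''(\zeta)\|$ is bounded on $\mathbb R_+$. So existence of solutions, analyticity and a Lipschitz Jacobian together do not prevent failure.

We can now state the main result of this section.

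**Theorem 5.2.** *The following conditions on $K$ are equivalent.*

*(i) $K$ has no zigzag.*

*(ii) Every run of Algorithm 3.1, on every $K$-convex problem (1), succeeds.*

*(iii) On every $K$-convex problem (1) with an admissible weight, every run satisfies $g(x^k)\to0$.*

*Proof.* Proposition 4.3 shows that (i) implies (ii), and (ii) implies (iii) by (3). If $K$ has a zigzag, apply Theorem 5.1 with $\eta=1/4$ and the constant $\delta$ of the algorithm, and start at $(2,0)$. All iterates satisfy $g(x^k)\ge1/2$. So the algorithm does not stop, and (iii) fails. □

The next two propositions decide condition (i) for the usual ordering cones.

**Proposition 5.3.** *Assume that there is $\Lambda>0$ such that*

$$\langle w,u\rangle\le\Lambda\big(\langle w,u'\rangle+\langle w',u'\rangle+\langle w',u\rangle\big) \tag{10}$$

*for all $w,w'\in W$ and all $u,u'\in K$ with $\psi(u)=\psi(u')=1$. Then $K$ has no zigzag.*

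*Proof.* Suppose that there is a zigzag, and take $\eta>0$ with $2\eta$ smaller than the infimum in (Z3). By (Z2), there is $l$ with $\Lambda\sum_{j\ge l}\langle\bar w,u^j\rangle\le\eta$. Put $a^j\doteq u^l+\dots+u^{j-1}$. For large $j$ we have $\psi(a^j)\ge\langle\omega^j,a^j\rangle\ge2\eta$.

Apply (10) with $w=\omega^j$, $w'=\bar w$, $u=a^j/\psi(a^j)$ and $u'=u^j/\psi(u^j)$. We get

$$\psi(u^j)\le\frac{\Lambda}{\eta}\langle\omega^j+\bar w,u^j\rangle\,\psi(a^j),$$

which is also true if $\psi(u^j)=0$. The factors $\langle\omega^j+\bar w,u^j\rangle$ are summable, by (Z1) and (Z2). Since $\psi(a^{j+1})\le\psi(a^j)+\psi(u^j)$, the sequence $\{\psi(a^j)\}$ is bounded. The same inequality now shows that $\sum_j\psi(u^j)<\infty$, which contradicts (Z3). □

**Proposition 5.4.** *Assume that $K$ contains two vectors that are linearly independent modulo $K\cap(-K)$ and are orthogonal to the same weight $\bar w$. Then $K$ has a zigzag.*

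*Proof.* The plane spanned by the two vectors meets $K$ in a closed, pointed, two-dimensional cone. Write generators of its extreme rays as $\bar u\pm\tilde u$. The function

$$\chi(t)\doteq\psi(-\bar u-t\tilde u)$$

is convex, and it is nonnegative because of $\bar w$. It vanishes exactly when $\bar u+t\tilde u\in K$, that is, on $[-1,1]$. By the definition of $\psi$, the vector $u(t)\doteq\bar u+t\tilde u+\chi(t)e$ lies in $K$ for all $t$.

Let $\xi_j\doteq(-2)^{-j}$. Since $\chi$ grows at least linearly at infinity, for large $j$ the maximum

$$\mu_j\dote\max_t\{\xi_jt-\chi(t)\}$$

is attained at some $\alpha_j$. We have $\xi_j\alpha_j\ge\mu_j\ge|\xi_j|$. So $|\alpha_j|\ge1$, and $\alpha_j$ has the sign of $\xi_j$.

As $\xi_j\in\partial\chi(\alpha_j)$, there is $\omega^j\in W$ attaining the maximum that defines $\chi(\alpha_j)$, with $-\langle\omega^j,\tilde u\rangle=\xi_j$. Hence

$$\langle\omega^j,u(t)\rangle=\mu_j-\xi_jt+\chi(t).$$

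Put $u^j\doteq2^ju(\alpha_j)$. Then $\langle\omega^j,u^j\rangle=0$ and $\langle\omega^j,u^{j-1}\rangle\ge2^{j-1}\cdot2|\xi_j|=1$. This gives (Z1) and (Z3).

Finally, $\xi_{j-2}=4\xi_j$, so $\mu_{j-2}\ge4\xi_j\alpha_j-\chi(\alpha_j)=4\mu_j+3\chi(\alpha_j)$. Therefore

$$\langle\bar w,u^j\rangle=2^j\chi(\alpha_j)\le\tfrac43\big(2^{j-2}\mu_{j-2}-2^j\mu_j\big).$$

The right-hand side telescopes and $\mu_j\ge0$, so (Z2) holds. □

**Corollary 5.5.** *(i) Every run on every $K$-convex problem succeeds if $\dim K^*\le2$, in particular for two objectives, or if $K$ is a second-order cone.*

*(ii) The conclusion of Theorem 5.1 holds if $K$ is polyhedral and $\dim K^*\ge3$, in particular for three or more objectives. It also holds for the cone of positive semidefinite matrices of any order at least three.*

*Proof.* If $\dim K^*\le2$, parametrize $W$ affinely by $[0,1]$. The vectors $u,u'$ in (10) become nonnegative affine functions on $[0,1]$ with maximum $1$. For $t,t'\in[0,1]$ we have $u(t)\le u(t')+|t-t'|$. Also $|t-t'|\le u'(t)+u'(t')$, since $u'$ majorizes $t\mapsto t$ or $t\mapsto1-t$. So (10) holds with $\Lambda=1$.

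Let $K=\{(t,y):\|y\|\le t\}$ and $e=(1,0)$. The weights are $(1,-a)$, and the vectors in (10) are $t(1,b)$, with $\|a\|,\|b\|\le1$ and $t\in[1/2,1]$. Their inner product is

$$\frac t2\Big(\|a-b\|^2+(1-\|a\|^2)+(1-\|b\|^2)\Big).$$

Since $\|a-b\|^2\le3(\|a-b'\|^2+\|b'-a'\|^2+\|a'-b\|^2)$, inequality (10) holds with $\Lambda=6$. Item (i) follows from Proposition 5.3 and Theorem 5.2.

In (ii), the polyhedral cone has a facet of dimension $m-1$, while $K\cap(-K)$ has dimension at most $m-3$. The semidefinite cone contains two diagonal matrix units orthogonal to a third. So Proposition 5.4 applies in both cases. □

## 6 Convergence analysis for definable problems

In this section we place the restriction on the data instead. We call problem (1) *definable*, or *semialgebraic*, if $C$ and the graph of $F$ are so. Given a run, we write

$$X\doteq\{x\in C:F(x)\preceq F(x^0)\}.$$

This set contains all iterates, and it may be unbounded.

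**Theorem 6.1.** *If $K$ and the $K$-convex problem (1) are semialgebraic, then every run succeeds.*

*Proof.* Suppose that a run does not succeed. Take $\hat x^j$ and $\omega^j$ from Proposition 3.4, and let $\bar w$ be an accumulation point of $\{\omega^j\}$. Since Definition 4.1(b) fails, for some $\eta>0$ all iterates lie in

$$X'\doteq\{x\in X:f_{\bar w}(x)\ge p(\bar w)+\eta\},$$

where $X'=X$ if $p(\bar w)=-\infty$. For large $r$, the function

$$\mu(r)\doteq\inf\{\varepsilon(x,w,r)+\|w-\bar w\|:x\in X',\ \|x\|\le r,\ w\in W\}$$

is semialgebraic. It tends to zero along a subsequence of $\{2^j\}$, so $\mu(r)\to0$ by (D2). By (D3), there are semialgebraic curves $x(r)\in X'$ and $w(r)\in W$ with

$$\|x(r)\|\le r,\qquad w(r)\to\bar w,\qquad\varepsilon(x(r),w(r),r)\to0 .$$

By (D4), there are positive integers $D,N$ and vectors $y^i\in\mathbb R^m$ such that

$$F(x(r))=y^0+\sum_{i=1}^Nr^{i/D}y^i+o(1)\quad\text{as }r\to\infty .$$

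Consider the polynomials $P_r(t)\doteq\sum_{i=1}^N\langle w(r),y^i\rangle r^{i/D}t^i$. For each fixed $t>0$,

$$f_{w(r)}\big(x(t^Dr)\big)=\langle\bar w,y^0\rangle+P_r(t)+o(1). \tag{11}$$

The point $x(t^Dr)$ belongs to $X$ and has norm at most $t^Dr$. Using it as $z$ in (4), we obtain

$$P_r(1)-o(1)\le P_r(t)\le\gamma\|F(x^0)-y^0\|+o(1). \tag{12}$$

We claim that the coefficients of $P_r$ tend to zero. Otherwise, along some sequence $r\to\infty$, the norm $\|P_r\|$ of the coefficient vector stays away from zero and $P_r/\|P_r\|$ converges to a nonzero polynomial $P$ with $P(0)=0$. By (12), $P$ is bounded from above and from below on $(0,\infty)$. This is impossible.

The claim has two consequences. First, (11) with $t=1$ gives $f_{w(r)}(x(r))\to\langle\bar w,y^0\rangle$. Fixing $z$ in (4) and letting $r\to\infty$, we get $p(\bar w)\ge\langle\bar w,y^0\rangle$. Second, $\langle\bar w,y^i\rangle=0$ for $i\ge1$, so $f_{\bar w}(x(r))\to\langle\bar w,y^0\rangle$. These two facts contradict $x(r)\in X'$. □

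For polyhedral cones we can go beyond semialgebraic data. In this case $W=\operatorname{conv}\{a^1,\dots,a^L\}$ for finitely many weights $a^i$. Let $\Sigma$ be the unit simplex of $\mathbb R^L$, and put

$$w_\lambda\doteq\sum_i\lambda_ia^i\quad(\lambda\in\Sigma),\qquad\rho_i(x)\doteq f_{a^i}(x^0)-f_{a^i}(x)\ge0\quad(x\in X).$$

**Lemma 6.2.** *Let $K$ be polyhedral and the problem definable. Let $(x(r),\lambda(r))\in X\times\Sigma$ be a definable curve with $\|x(r)\|\le r$ for large $r$. Put*

$$H_i(r)\doteq\rho_i(x(r)),\qquad J\doteq\{i:H_i(r)\to\infty\},\qquad\varepsilon(r)\doteq\varepsilon(x(r),w_{\lambda(r)},r).$$

*Then, for large $r$,*

$$\sum_{i\in J}\lambda_i(r)\big(H_i(2r)-H_i(r)\big)\le3\varepsilon(r)+\sum_{i\notin J}|H_i(2r)-H_i(r)|. \tag{13}$$

*Let $\bar\lambda$, $\bar\varepsilon$ and $b$ be the limits of $\lambda(r)$, $\varepsilon(r)$ and $\sum_{i\in J}\lambda_i(r)H_i(r)$. If $\bar\varepsilon$ and $b$ are finite, then $w_{\bar\lambda}$ is admissible and $\limsup_{r\to\infty}g(x(r))\le b+\bar\varepsilon$.*

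*Proof.* Inequality (13) follows from (4) with $z=x(2r)$. The limits exist by (D2), and $H_i$ has a finite limit for $i\notin J$. If $b<\infty$, then $\bar\lambda_i=0$ for $i\in J$. Hence $f_{w_{\bar\lambda}}(x(r))$ tends to a real number $\phi$, while $f_{w_{\lambda(r)}}(x(r))\to\phi-b$. Fixing $z$ in (4) and letting $r\to\infty$, we get $p(w_{\bar\lambda})\ge\phi-b-\bar\varepsilon$. The conclusion follows from (3). □

**Theorem 6.3.** *If $K$ is polyhedral and the $K$-convex problem (1) is definable in an o-minimal structure, then every run succeeds.*

*Proof.* Suppose that a run does not succeed, and consider the zigzag of Proposition 4.3. Write $\omega^j=w_{\lambda^j}$ with $\lambda^j\in\Sigma$, and let $I\doteq\{i:\rho_i(x^k)\to\infty\}$. We have

$$\langle\omega^j,u^l+\dots+u^{j-1}\rangle=\sum_i\lambda^j_i\big(\rho_i(\hat x^j)-\rho_i(\hat x^l)\big).$$

The terms with $i\notin I$ are uniformly small when $l$ is large. So, by (Z3), there is $\eta>0$ such that for all large $j$ the pair $(\hat x^j,\lambda^j)$ lies in the definable set

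$$Z\doteq\Big\{(x,\lambda)\in X\times\Sigma:\sum_{i\in I}\lambda_i\rho_i(x)\ge\eta\Big\}.$$

Let $\mu(r)$ be the infimum of $\varepsilon(x,w_\lambda,r)$ over the pairs $(x,\lambda)\in Z$ with $\|x\|\le r$. Then $\mu(2^j)\le\varepsilon_j$ for large $j$. By (D3), there is a definable curve in $Z$, as in Lemma 6.2, with $\varepsilon(r)\le\mu(r)+1/r$. In particular, $\sum_j\varepsilon(2^j)<\infty$ and $\bar\varepsilon=0$.

Each $H_i$ is eventually monotone. So the right-hand side of (13) is summable over $r=2^j$, and the terms on the left are eventually nonnegative. Let $i\in J$. If $\lambda_i(r)H_i(r)$ had a positive or infinite limit, we would get

$$\sum_j\frac{H_i(2^{j+1})-H_i(2^j)}{H_i(2^j)}<\infty,$$

and $H_i$ would be bounded. Hence $\lambda_i(r)H_i(r)\to0$ for all $i\in J$.

By Lemma 6.2, $w_{\bar\lambda}$ is admissible. Since $f_{w_{\bar\lambda}}(x^0)-f_{w_{\bar\lambda}}(x^k)\ge\bar\lambda_i\rho_i(x^k)$, this forces $\bar\lambda_i=0$ for $i\in I$. Thus $\lambda_i(r)H_i(r)\to0$ also for $i\in I\setminus J$. This contradicts the fact that the curve lies in $Z$. □

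When both sets of hypotheses hold, we obtain a rate. No Lipschitz condition on $JF$ is needed.

**Theorem 6.4.** *Let $K$ be polyhedral, let the $K$-convex problem (1) be semialgebraic, and assume that an admissible weight exists. Then, for every run, there is $\alpha>0$ such that $g(x^k)=O(k^{-\alpha})$.*

*Proof.* Put $g_k\doteq g(x^k)$. By Lemma 3.3(i) and Theorem 6.3, we have $g_k-g_{k+1}\ge d_k>0$ and $g_k\to0$.

*Step 1: an error bound at infinity.* For $0<\eta\le g_0$ and $r\ge1+\|x^0\|$, let

$$\mu(\eta,r)\doteq\inf\{\varepsilon(x,w_\lambda,r):x\in X,\ g(x)\ge\eta,\ \|x\|\le r,\ \lambda\in\Sigma\}.$$

We claim that there are $c_1,N>0$ such that

$$\mu(\eta,r)\ge c_1\eta\quad\text{for all small }\eta>0\text{ and all }r\ge\eta^{-N}. \tag{14}$$

By (D3), there is a semialgebraic selection $(x,\lambda)(\eta,r)$ that attains the infimum up to $1/r$. By (D4), each function $H_i=\rho_i(x(\eta,r))$ satisfies a nontrivial polynomial equation in $(\eta,r,H_i)$. Let $D$ bound the degrees of these equations. For all but finitely many $\eta$, they remain nontrivial as equations in $(r,H_i)$.

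Fix such an $\eta$ and apply Lemma 6.2. For $i\in J$, the function $H_i$ is asymptotic to a positive multiple of $r^\nu$, for some $\nu>0$. Two monomials of its equation must have the same order of growth. So $\nu$ is a quotient of integers of modulus at most $D$, and $\nu\ge1/D$. With $\kappa\doteq(2^{1/D}-1)/2$, it follows that

$$H_i(2r)-H_i(r)\ge\kappa H_i(r)\quad\text{for large }r.$$

If $\bar\varepsilon<\infty$, then (13) gives $b\le3\bar\varepsilon/\kappa$, and Lemma 6.2 gives $\eta\le(1+3/\kappa)\bar\varepsilon$. In all cases, therefore,

$$\lim_{r\to\infty}\mu(\eta,r)=\bar\varepsilon\ge2c_1\eta,\qquad\text{where }c_1\doteq\frac{\kappa}{2(\kappa+3)}$$

does not depend on $\eta$. The infimum of the radii beyond which $\mu(\eta,\cdot)\ge c_1\eta$ is thus a finite semialgebraic function of small $\eta$. Now (14) follows from (D4).

*Step 2: growth of the iterates.* Let $r_k\doteq\|x^k\|+g_k^{-N}$. Take $k_0$ such that, for all $k\ge k_0$, we have $g_k<1$ and (14) applies with $\eta=g_k$. By Lemma 3.3(iii), $c_1g_k\le Ms_k(s_k+r_k)$. Since $r_k\ge1$, we get

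$$s_k\ge c_2\,g_k/r_k,\qquad\text{where }c_2\doteq\min\{1,c_1/(2M)\}. \tag{15}$$

For $k_0\le i<k$, Lemma 3.3(i) and (15) give

$$\log\frac{g_i}{g_{i+1}}\ge\frac{d_i}{g_i}\ge cc_2\frac{\|x^{i+1}-x^i\|}{\|x^i\|+g_k^{-N}}\ge cc_2\log\frac{\|x^{i+1}\|+g_k^{-N}}{\|x^i\|+g_k^{-N}} .$$

Summing over $i$, we obtain $r_k\le(\|x^{k_0}\|+g_k^{-N})\,g_k^{-1/(cc_2)}$. Together with (15), this shows that there is $N_1>0$ such that $\|x^k\|\le g_k^{-N_1}$ and $cs_k\ge g_k^{N_1}$ for large $k$.

*Step 3: the rate.* The function $\ell$ is positive and semialgebraic. By (D4) and Lemma 3.3(ii) with $\eta=g_k^{N_1}$, there is $N_2>0$ such that $g_k-g_{k+1}\ge g_k^{1+N_2}$ for large $k$. By convexity of $t\mapsto t^{-N_2}$, this implies $g_{k+1}^{-N_2}\ge g_k^{-N_2}+N_2$. The result follows with $\alpha=1/N_2$. □

Theorems 6.1 and 6.3 cannot be merged into one statement about definable problems and semialgebraic cones.

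**Example 6.5.** Let $K$ be the cone of positive semidefinite $3\times3$ matrices, and let $e$ be the identity. On $C=\{(y,z):y\ge0,\ z\ge1\}$, write $\xi=\log z$ and define

$$A(z)\doteq\begin{pmatrix}\xi&\xi^2/2\\ \xi^2/2&\xi+\xi^3/3\end{pmatrix},\qquad F(y,z)\doteq\begin{pmatrix}-A(z)-yI_2&0\\0&y\end{pmatrix}.$$

Direct computation gives

$$A'(z)=\frac1z\begin{pmatrix}1&\xi\\ \xi&1+\xi^2\end{pmatrix},\qquad A''(z)=-\frac1{z^2}\begin{pmatrix}1&\xi-1\\ \xi-1&(\xi-1)^2\end{pmatrix},$$

so $F$ is $K$-convex. The matrix $A(z)-(\xi/4)I_2$ is positive semidefinite. Hence the only admissible weight is $\operatorname{diag}(0,0,1)$. Thus $g(y,z)=y$, and the points with $y=0$ are weakly efficient.

Consider a step $(\Delta y,\Delta z)$ of any run, taken from $(y,z)$. By (5), the Jacobian maps it into $-K$. The last diagonal entry gives $\Delta y\le0$. Testing the upper block with the vector $(\xi,-1)$ gives

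$$(1+\xi^2)|\Delta y|\le\Delta z/z .$$

The first diagonal entry of the Armijo inequality gives $\delta\,\Delta z/z\le\Delta\xi$, where $\Delta\xi\ge0$ is the increment of $\xi$. Since $\Delta z/z=\exp(\Delta\xi)-1\ge(\Delta\xi)^2/2$, we have $\Delta\xi\le2/\delta$.

Now start with $\xi_0\ge2/\delta$. Then $\xi_k\le\xi_{k+1}\le2\xi_k$ for all $k$, and

$$y_k-y_{k+1}\le\frac{\xi_{k+1}-\xi_k}{\delta\,\xi_k^2}\le\frac2\delta\Big(\frac1{\xi_k}-\frac1{\xi_{k+1}}\Big).$$

Therefore $g(x^k)\ge g(x^0)-1$ for all $k$. No such run with $y_0>1$ succeeds.

## 7 Final remarks

The obstruction found here comes from requiring all objectives to decrease at every iteration. It disappears if the reference value is kept fixed, as in the scalarization of Pascoletti and Serafini [18]. Indeed, let $\Psi(x)\doteq\psi(F(x)-F(x^0))$. If an admissible weight exists, then $\Psi$ is bounded from below on $C$, and (3) gives $g(x)\le\Psi(x)-\inf_C\Psi$. So the gap tends to zero along every minimizing sequence for $\Psi$, whatever the cone.

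The absence of flat pieces in the boundary of $K$ is necessary in Theorem 5.2, by Proposition 5.4, but it is not sufficient. Let $K\subset\mathbb R^4$ be generated by the points $(1,y)$ with $\|y\|^2\le\min\{y_1,y_2,y_3\}$. Its cross-section is an intersection of three balls, so it is strictly convex. The three coordinate functionals $y_i$ belong to $K^*$, and every $y$ with positive coordinates lifts to a point of $K$. Adding $2^{-j}(1,1,1)$ to the vectors $u^j$ of the zigzag of $\mathbb R^3_+$ and lifting them, we obtain a zigzag of $K$. We do not know a simpler description of all cones without zigzags.

Finally, our conclusions have some limits. We do not prove that the iterates converge, which is false when there is no solution. We identify one accumulation point of the weights, and we do not claim that the whole sequence of weights converges. The exponent in Theorem 6.4 is not explicit, and we do not know whether a polynomial rate holds for all semialgebraic cones.
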